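# Choosing the curves in a kernel sketch: Minimax risk below the statistical dimension for the partially functional linear model with Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-sampling sketch expands the slope of a partially functional linear model in $m$ of the $n$ observed curves. The standard prescription takes $m$ proportional to the statistical dimension $d_n=n^{1/(2r+1)}$, where $\ell^{-2r}$, $r>1/2$, is the eigenvalue decay of the composite kernel. We ask how small $m$ can be if the responses are used to choose the curves. We work with Gaussian designs under the usual eigenvalue condition on the scalar covariates.

If the sparse part does not dominate the risk, the minimax rate is attainable exactly when $m\gtrsim d_n/\log n$. Every sketch that ignores the responses needs $m\gtrsim d_n$. If in addition the eigenvalues are asymptotic to a power law, the covariance is known and the sparse part is negligible, we find the exact asymptotic minimax risk, both for sketches independent of the data and for chosen curves. At the critical size, $m$ chosen curves are worth $m\log m$ random ones.

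The optimal choices use exhaustive search. We also give a polynomial-time rule that does not need the covariance. When the sparse part does not dominate, it attains the minimax rate in probability with $d_n/(\log n)^{1/(4r)}$ curves.

## 1 Introduction

The partially functional linear model (PFLM) relates a response $Y$ to a random curve $X$ on a compact interval $\mathcal T$ and a vector $\mathbf Z\in\mathbb R^p$ through
$$Y=\langle X,f^*\rangle_{\mathcal L_2}+\mathbf Z^T\boldsymbol\gamma^*+\varepsilon. \tag{1.1}$$
The covariates are centered, and $\varepsilon\sim N(0,1)$ is independent of them. The slope $f^*$ lies in the unit ball $\mathcal B_K$ of a reproducing kernel Hilbert space $\mathcal H_K$, and $\boldsymbol\gamma^*$ has at most $p_0$ nonzero entries. We observe $n$ independent copies of $(Y,X,\mathbf Z)$.

Lv, He and Wang (2021) analyze a doubly penalized least squares estimator for (1.1). Its slope is a combination of the $n$ smoothed curves $B_i=\int K(\cdot,t)X_i(t)\,dt$. To reduce the cost, they restrict the coefficients to the row space of a random $m\times n$ matrix, with $m$ proportional to the statistical dimension. For their sub-sampling sketch, $m$ is the number of curves that appear in the fitted slope.

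This suggests a question about the model itself: *how many of the observed curves does a minimax optimal slope need?* The statistical dimension is the natural guess, since it counts the coefficients that must be estimated. In ordinary kernel regression the guess can be right. For the kernel $\min(s,t)$ on $[0,1]$, an expansion in $m$ sample points is piecewise linear with $m$ knots. No placement of the knots lets it follow a sinusoid with many more than $m$ periods.

For functional data the guess is wrong. A Gaussian curve has independent scores at all frequencies. The *choice* of $m$ curves out of $n$ can therefore encode more about the slope than the $m$ coefficients do.

### 1.1 Our Contributions

All upper bounds below assume a Gaussian design, and the full conditions are listed in Section 3.

The first contribution is the optimal rate for each $m$. Minimizing the sketched objective also over the sub-sample gives prediction error of order
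$$(m\log n)^{-2r}+n^{-2r/(2r+1)}+\frac{p_0\log(2p)}n$$
(Theorem 1). No estimator supported on $m$ curves can improve the first two terms. For a sketch that ignores the responses, the first term is at least of order $m^{-2r}$ (Theorem 2).

The second contribution is the exact constant, for known covariance, power-law eigenvalues and a negligible sparse part (Theorem 3). One explicit function gives the minimax risk for every full-rank sketch independent of the data. The same function gives the risk for chosen curves once $m$ is replaced by $m\log(n/m)/(2r)$. At the critical size this quantity is asymptotic to $m\log m$, for every $r$.

The third contribution is a polynomial-time selection rule. Its error bound, in probability, has first term $m^{-2r}(\log n)^{-1/2}$ (Theorem 4). The statistical dimension can therefore be undercut by an efficient method as well.

These gains concern the size of the fitted expansion. Our selection rules do not reduce the training time.

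### 1.2 Related Work

Cai and Yuan (2012) found the minimax prediction rate in functional linear regression. Yang, Pilanci and Wainwright (2017) showed that sketches of about the statistical dimension preserve the rate of kernel ridge regression. Related guarantees for sub-sampling and other sketches appear in Bach (2013), Alaoui and Mahoney (2015), Rudi, Camoriano and Rosasco (2015), and Lin and Cevher (2018). Lower bounds for random sketches are studied by Liu, Shang and Cheng (2019) and Lacotte and Pilanci (2020).

Selecting points by means of the responses is an old practice (Smola and Bartlett, 2001). We know of no earlier result that attains the minimax rate over $\mathcal B_K$ with $o(d_n)$ Gaussian curves, or that gives the exact minimax constant under a sketch constraint.

The closest result in form is that of Zhu and Lafferty (2018), who extend the theorem of Pinsker (1980) to estimators stored in a given number of bits. Their codebook can be designed freely. Ours is supplied by the data, and its covariance is not the one a designer would choose.

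Several tools come from source coding. Sums of selected Gaussian vectors form sparse regression codes. For white dictionaries, their optimal distortion is due to Venkataramanan, Joseph and Tatikonda (2014) and Venkataramanan and Tatikonda (2017). Venkataramanan, Sarkar and Tatikonda (2014) encode by maximal correlation, as our efficient rule does. Exponential tilting for mismatched codebooks is surveyed by Dembo and Kontoyiannis (2002). Our fractional moment bound follows the channel resolvability method (Hayashi, 2011), and amplifying a small probability by concentration goes back to Frieze (1990). The additional difficulty here is that the dictionary is infinite-dimensional and very badly conditioned, so its low frequencies must cancel almost exactly.

The formula for an expected random projection in Lemma 7 is known under other assumptions (Dereziński et al., 2020). The convexity argument in Lemma 5 follows Müller and van de Geer (2015).

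### 1.3 Paper Organization

Section 2 defines the estimators and the constrained minimax risk. Section 3 states the rates and the exact constants. Section 4 gives the efficient rule and compares sketch dimensions, and Section 5 concludes. The theorems are proved in Appendix A, using auxiliary lemmas from Appendix B.

## 2 Problem Statement and Proposed Method

### 2.1 Notation

For vectors and sequences, $|\cdot|$ is the Euclidean norm, and products are taken coordinatewise. For summable weights $\omega_\ell\ge0$, put
$$|y|_\omega^2=\sum_\ell\omega_\ell y_\ell^2,\qquad L(\omega)=\sum_\ell\log(1+\omega_\ell).$$
The law of a sequence of independent standard normal variables is denoted by $\mathsf P$.

For $\Delta=(f,\mathbf b)\in\mathcal H_K\times\mathbb R^p$, let $\|\Delta\|^2=\mathbb E(\langle X,f\rangle_{\mathcal L_2}+\mathbf Z^T\mathbf b)^2$. Let $\|\Delta\|_n$ be the empirical version, and put $\|f\|_C=\|(f,0)\|$.

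The kernel and the law of $X$ are fixed, while $p$, $p_0$, $m$ and the law of $\mathbf Z$ given $X$ may vary with $n$. Constants in $\lesssim$ and $\asymp$ do not depend on $n,m,p,p_0,f^*$ or $\boldsymbol\gamma^*$.

### 2.2 Kernel Method

Let $K$ be continuous, and let $X$ have covariance function $C$ with $\mathbb E\|X\|_{\mathcal L_2}^2<\infty$. The reproducing property gives $\langle X_i,f\rangle_{\mathcal L_2}=\langle B_i,f\rangle_K$.

Let $T$ be the covariance operator of $B_i$ on $\mathcal H_K$. Its positive eigenvalues $s_1\ge s_2\ge\cdots$ are those of the composite kernel $K^{1/2}CK^{1/2}$. Let $\varphi_\ell$ be corresponding orthonormal eigenvectors. We may assume that they span $\mathcal H_K$, since their orthogonal complement affects neither the data nor the loss.

Write $B_i=\sum_\ell\sqrt{s_\ell}\,x_{i\ell}\varphi_\ell$. We identify a function $f$ with the sequence $\theta_\ell=\sqrt{s_\ell}\langle f,\varphi_\ell\rangle_K$. Then
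$$\langle X_i,f\rangle_{\mathcal L_2}=\sum_\ell\theta_\ell x_{i\ell},\qquad \|f\|_C=|\theta|,\qquad \|f\|_K^2=\sum_\ell\frac{\theta_\ell^2}{s_\ell}.$$
The curve $B_i$ is identified with $sx_i=(s_\ell x_{i\ell})_\ell$. If $X$ is Gaussian, the score sequences $x_i$ are independent with law $\mathsf P$.

### 2.3 Regularized Estimation and Chosen Sketches

For a set $\mathcal F\subset\mathcal H_K$, which may depend on the data, consider
$$(\widehat f,\widehat{\boldsymbol\gamma})\in\mathop{\rm argmin}_{f\in\mathcal F,\ \boldsymbol\gamma\in\mathbb R^p}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-\langle X_i,f\rangle_{\mathcal L_2}-\mathbf Z_i^T\boldsymbol\gamma\big)^2+\mu^2\|f\|_K^2+\lambda\|\boldsymbol\gamma\|_1\Big\}. \tag{2.1}$$

A sketch matrix $\mathbb S\in\mathbb R^{m\times n}$ gives the space $\mathcal F_{\mathbb S}=\mathrm{span}\{\sum_i\mathbb S_{ji}B_i:j\le m\}$. We call $\mathbb S$ *oblivious* if it is independent of the data. We call it *response-blind* if it depends only on the covariates and external randomness. The second class includes leverage score sampling and the leading eigenvectors of the kernel matrix.

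Our proposal is to solve (2.1) over
$$\mathcal M_m=\bigcup_{|J|=m}\mathrm{span}\{B_i:i\in J\},$$
that is, to optimize over all sub-sampling sketches as well.

The benchmark for $\mathcal F=\mathcal M_m$ or $\mathcal F_{\mathbb S}$ is
$$R(\mathcal F)=\inf_{\widehat f\in\mathcal F}\ \sup_{f^*\in\mathcal B_K,\ \|\boldsymbol\gamma^*\|_0\le p_0}\mathbb E\|\widehat f-f^*\|_C^2 .$$
The infimum is over all estimators with values in $\mathcal F$. They may use the whole sample and the design law.

Replacing $\widehat f$ by zero whenever $\|\widehat f\|_C>2\sqrt{s_1}$ never increases the loss, and it bounds the loss by $9s_1$. We use this truncation whenever we take expectations.

## 3 Main Results: Minimax Rates and Constants

### 3.1 Upper Bounds

Let $\Pi_{\mathbf Z|X}$ be the projection of $\mathbf Z$ on the closed linear span of the scores, and let $\widetilde{\mathbf Z}=\mathbf Z-\Pi_{\mathbf Z|X}$.

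**Condition A** (Eigenvalues). For fixed positive constants, $\mathrm{Cov}(\widetilde{\mathbf Z})\succeq\Lambda_{\min}^2I$ and $\mathrm{Cov}(\Pi_{\mathbf Z|X})\preceq\Lambda_{\max}^2I$.

**Condition B** (Design). The pair $(X,\mathbf Z)$ is jointly Gaussian, and $\mathbb EZ_j^2\le1$ for all $j$.

**Condition C** (Sparsity). $p_0\log(2p)/n\to0$.

**Condition D** (Decay). $s_\ell\asymp\ell^{-2r}$ for some $r>1/2$.

Conditions A and D are those of Lv, He and Wang (2021). Condition B replaces their boundedness and tail assumptions, and we require no smoothness of $\Pi_{\mathbf Z|X}$. By orthogonality, Condition A gives
$$|\mathbf b|\le\frac{\|(f,\mathbf b)\|}{\Lambda_{\min}},\qquad \|f\|_C\le\Big(1+\frac{\Lambda_{\max}}{\Lambda_{\min}}\Big)\|(f,\mathbf b)\|. \tag{3.1}$$

Put $d_n=n^{1/(2r+1)}$. For a level $\alpha$ and a sufficiently large fixed constant $A_0$, we use
$$\mu=A_0\sqrt\alpha,\qquad\lambda=A_0\sqrt{\log(2p)/n}. \tag{3.2}$$

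**Theorem 1.** *Assume Conditions A–D, and let $1\le m\le n$. Solve (2.1) over $\mathcal M_m$ with (3.2) and $\alpha=(m\log n)^{-2r}+d_n^{-2r}$. For large $n$, with probability at least $1-2/n$,*
$$\|(\widehat f-f^*,\widehat{\boldsymbol\gamma}-\boldsymbol\gamma^*)\|^2\lesssim(m\log n)^{-2r}+n^{-\frac{2r}{2r+1}}+\frac{p_0\log(2p)}n .$$
*The same upper bound holds for $R(\mathcal M_m)$.*

Apart from the tuning constants, this estimator uses no knowledge of the design law.

### 3.2 Lower Bounds

**Theorem 2.** *Assume Condition D only. For $n\ge2$, $1\le m\le n$ and every response-blind $\mathbb S\in\mathbb R^{m\times n}$,*
$$R(\mathcal M_m)\gtrsim(m\log n)^{-2r}+n^{-\frac{2r}{2r+1}},\qquad R(\mathcal F_{\mathbb S})\gtrsim m^{-2r}+n^{-\frac{2r}{2r+1}}.$$

Under Condition A, these bounds also hold for the full prediction loss, by (3.1). They apply to non-Gaussian curves too. Gaussian curves thus achieve the largest order of gain from selection that any design allows.

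### 3.3 Exact Constants

Suppose now that $\ell^{2r}s_\ell\to c_0\in(0,\infty)$. For $u>0$, define
$$s(u)=c_0u^{-2r},\qquad \phi(u)=\frac1{1+(b_ru)^{4r}},\qquad b_r=\frac{\pi/(4r)}{\sin(\pi/(4r))}.$$
Then $\int_0^\infty\phi=1$. The function $s(1-\phi)$ has maximum $\nu_0=c_0b_r^{2r}/2$, attained at $u=1/b_r$.

For $\nu>\nu_0$, let $w_\nu(u)\in[0,1)$ solve
$$\phi\,(2w_\nu-w_\nu^2)=(1-\nu/s)_+, \tag{3.3}$$
and put
$$\Psi(\tau)=\inf_{\nu>\nu_0}\Big\{\nu+\tau^{2r+1}\int_0^\infty\phi\,w_\nu^2\,du\Big\}.$$

**Theorem 3.** *Assume Conditions A and B, and $\ell^{2r}s_\ell\to c_0$ with $r>1/2$. Let $m\to\infty$ with $m=O(d_n)$. Consider either of two cases:*

1. *$\mathcal F=\mathcal F_{\mathbb S}$ for an oblivious sketch of rank $m$, and $D=m$;*
2. *$\mathcal F=\mathcal M_m$, and $D=m\log(n/m)/(2r)$.*

*If $D/d_n\to\tau\in[0,\infty)$ and $p_0\log(2p)/n=o(D^{-2r})$, then*
$$D^{2r}R(\mathcal F)\longrightarrow\Psi(\tau).$$

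The estimators in the proof use the eigensystem of $T$ and exhaustive search.

In both cases, the risk is that of a sequence model in which coordinate $\ell$ of the estimate survives with probability $s_\ell^2/(s_\ell^2+\kappa)$. The two cases differ in the equation that fixes $\kappa$:
$$\text{oblivious: }\ \sum_\ell\frac{s_\ell^2}{s_\ell^2+\kappa}\sim m,\qquad\quad \text{chosen: }\ \frac12\sum_\ell\log\Big(1+\frac{s_\ell^2}\kappa\Big)\sim\log\binom nm .$$

If $m\log m/d_n\to\tau\in(0,\infty)$, then $\log(n/m)\sim2r\log m$. Hence **$m$ chosen curves have the same asymptotic minimax risk as an oblivious sketch of dimension $m\log m$.**

No other constant in front of $m\log m$ gives this equivalence. Indeed, $n^{2r/(2r+1)}R(\mathcal F)\to\tau^{-2r}\Psi(\tau)$. By a change of variables, this limit is the infimum of
$$\nu+\int(1-\nu/s)_+\,\frac{w_\nu}{2-w_\nu},$$
where $w_\nu$ is now computed from $\phi(u/\tau)$. The infimum is attained (Appendix A.3). Increasing $\phi$ enlarges the range of $\nu$ and strictly decreases $w_\nu$ on its support. So the limit is strictly decreasing in $\tau$. For the same reason it exceeds the value for $\phi\equiv1$, which is Pinsker's constant.

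## 4 Efficient Selection and the Sketch Dimension

### 4.1 A Polynomial-Time Rule

Take $\alpha=m^{-2r}(\log n)^{-1/2}+d_n^{-2r}$ in (3.2). Put $m'=\lfloor m/2\rfloor$ and $N=\lfloor n/(4m)\rfloor$.

1. On the first half of the sample, solve (2.1) over $\mathcal H_K$ to obtain $\widetilde f$. Let $\widehat T$ be the average of $B_i\otimes B_i$ over this half, and set $q=(\widehat T+\alpha)^{-1}\widetilde f$.
2. From the second half, keep the first $m'$ curves.
3. Form $m'$ further disjoint groups of $N$ curves from the second half. In each group, keep the curve that maximizes $\langle X_i,q\rangle_{\mathcal L_2}$.
4. Solve (2.1), with all the data, over the span of the kept curves.

The rule consists of two convex programs, one linear system and $m'$ maximizations. It accesses the curves only through the kernel matrix $(\langle B_i,B_k\rangle_K)_{i,k}$.

**Theorem 4.** *Assume Conditions A–D and $16\le m\le d_n$. Uniformly over $(f^*,\boldsymbol\gamma^*)$, the output satisfies*
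$$\|(\widehat f-f^*,\widehat{\boldsymbol\gamma}-\boldsymbol\gamma^*)\|^2=O_P\Big(\frac{m^{-2r}}{\sqrt{\log n}}+n^{-\frac{2r}{2r+1}}+\frac{p_0\log(2p)}n\Big).$$

### 4.2 Choice of the Sketch Dimension

Assume Conditions A–D and $p_0\log(2p)=O(d_n)$. The results give the following sizes for the rate $n^{-2r/(2r+1)}$.

| Sketch | Order of $m$ | Status |
|---|---|---|
| Any response-blind sketch | $d_n$ | Necessary |
| Rule of Section 4.1 | $d_n/(\log n)^{1/(4r)}$ | Sufficient, in probability |
| Best choice of curves | $d_n/\log n$ | Necessary and sufficient |

## 5 Conclusion

For Gaussian curves, an optimal slope estimator needs fewer curves than the statistical dimension. The saving is of order $\log n$, and Theorem 3 identifies its constant. We have not determined whether a polynomial-time rule can achieve the full saving. We also leave open the exact risk for non-Gaussian scores and for unknown covariance.

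## Appendix A. Proofs of the Main Results

A *codebook with $m$ sections of size $N$* consists of $mN$ of the score sequences, relabeled as $x_{j,a}$ with $j\le m$ and $a\le N$. Its codewords are
$$g_\sigma=m^{-1/2}\sum_{j=1}^mx_{j,\sigma_j},\qquad\sigma\in\{1,\dots,N\}^m .$$
Under Condition B, each codeword has law $\mathsf P$. Also $tsg_\sigma\in\mathcal M_m$ for every scalar $t$. Throughout, $\theta$ denotes the sequence of $f^*$.

### A.1 Proof of Theorem 1

By Lemma 5, it suffices to find, with probability at least $1-1/n$, some $f\in\mathcal M_m$ with $\|f-f^*\|_C^2\lesssim\alpha$ and $\|f-f^*\|_K\lesssim1$. We may assume $m\le d_n$, since otherwise we can use only $\lfloor d_n\rfloor$ curves.

For a small constant $c_1$, put $d=\lceil c_1m\log n\rceil$ and
$$t=(ds_d)^{-1/2},\qquad z_\ell=\frac{\theta_\ell\mathbf 1\{\ell\le d\}}{ts_\ell},\qquad\omega_\ell=\frac{s_\ell^2}{s_d^2}+\frac{s_\ell}{s_d}.$$
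Then $|z|^2\le d$. Also $L(\omega)\lesssim d$, because $2r>1$. By Lemma 4, the set $E=\{g:|g-z|_\omega^2\le2L(\omega)\}$ satisfies $\mathsf P(E)\ge e^{-c_2d}$, where $c_2$ does not depend on $c_1$.

For $g\in E$, the function $f=tsg$ satisfies
$$\|f-f^*\|_C^2+s_d\|f-f^*\|_K^2\le2t^2s_d^2|g-z|_\omega^2+4s_d\lesssim s_d .$$
Such an $f$ has the required properties.

Form $k=\lceil\log n\rceil$ disjoint codebooks with $m$ sections of size $N=\lfloor n/(km)\rfloor$. By Lemma 3 with $\eta=1$, each misses $E$ with probability at most
$$\frac{me^{2c_2d/m}}N\lesssim n^{2c_1c_2-\frac{2r-1}{2r+1}}\log n .$$
For small $c_1$ and large $n$, this is below $1/e$. All $k$ codebooks therefore miss $E$ with probability at most $1/n$.

The bound on $R(\mathcal M_m)$ follows from (3.1) and truncation. ∎

### A.2 Proof of Theorem 2

Take $\boldsymbol\gamma^*=0$. Draw $\theta$ uniformly from the sphere of radius $\sqrt{s_d}$ in the first $d$ coordinates. This sphere lies in $\mathcal B_K$. Condition on the covariates and the external randomness, and restrict all sequences to these $d$ coordinates.

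The set $\mathcal M_m$ becomes a union of at most $n^m$ subspaces of dimension at most $m$. Suppose $d\ge4m$. By concentration on the sphere, each subspace is within squared distance $s_d/2$ of $\theta$ with probability at most $2e^{-cd}$. Taking $d=\lceil Am\log n\rceil$ with $A$ large, a union bound gives $R(\mathcal M_m)\ge s_d/4$.

For a response-blind sketch there is a single subspace, independent of $\theta$. Taking $d=2m$ gives $R(\mathcal F_{\mathbb S})\ge s_{2m}/2$.

The term $n^{-2r/(2r+1)}$ is the usual unconstrained bound (Cai and Yuan, 2012). It follows from Assouad's lemma on the cube $\theta_\ell=\pm c/\sqrt n$, $\ell\le d_n$. For small $c$ this cube lies in $\mathcal B_K$, and neighboring vertices have Kullback–Leibler divergence $2c^2$. ∎

### A.3 Proof of Theorem 3

Put $\kappa=c_0^2(b_r/D)^{4r}$ and $\phi_\ell=s_\ell^2/(s_\ell^2+\kappa)$. For fixed $z>0$, dominated convergence gives
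$$\sum_\ell\frac{zs_\ell^2}{zs_\ell^2+\kappa}\sim z^{1/(4r)}D,\qquad\frac12\sum_\ell\log\Big(1+\frac{zs_\ell^2}\kappa\Big)\sim2r\,z^{1/(4r)}D. \tag{A.1}$$
The second relation uses $\int_0^\infty\log(1+(b_ru)^{-4r})\,du=4r\int_0^\infty\phi$, which is an integration by parts.

Define
$$\mathcal E(a,\theta)=\sum_\ell\big\{\phi_\ell(a_\ell-\theta_\ell)^2+(1-\phi_\ell)\theta_\ell^2\big\}.$$

The next two lemmas concern case 2, where $2rD=m\log(n/m)\asymp m\log n$. The first compresses an estimate $a$ and controls the error with respect to a sequence $\theta$ that the rule does not know.

**Lemma 1.** *Fix $\delta_0>0$. There is a rule that maps a finitely supported $a$, and a pool of at most $n/\log n$ curves, to an element $\widehat\theta\in\mathcal M_m$ with the following property. For large $n$, uniformly over deterministic $a$ and $\theta\in\ell_2$,*
$$\mathbb P\big\{|\widehat\theta-\theta|^2>(1+\delta_0)\,\mathcal E(a,\theta)\big\}\le2/n .$$

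*Proof.* If $a=0$, output zero. Otherwise fix $\delta\in(0,1/10)$ and set
$$\kappa'=(1-3\delta)^{-4r}\kappa,\quad\omega_\ell=\frac{s_\ell^2}{\kappa'},\quad\phi'_\ell=\frac{\omega_\ell}{1+\omega_\ell},\quad D'=\sum_\ell\phi'_\ell,\quad I=\frac{L(\omega)}2 .$$
By (A.1), $D'\sim(1-3\delta)D$ and $I\sim(1-3\delta)2rD$.

Define $t>0$ and a sequence $h$ by $tsh=\phi'a$ and $|h|^2=D'$. Put $u=\phi'a-\theta$ and
$$V^2=t^2\kappa'D'=\sum_\ell\phi'_\ell(1-\phi'_\ell)a_\ell^2 .$$
Expanding the squares gives
$$|u|^2+V^2=\sum_\ell\big\{\phi'_\ell(a_\ell-\theta_\ell)^2+(1-\phi'_\ell)\theta_\ell^2\big\}\le\frac{\kappa'}\kappa\,\mathcal E(a,\theta). \tag{A.2}$$

Let $\mathsf Q$ be the product of the laws $N(h_\ell,(1+\omega_\ell)^{-1})$. Then
$$\log\frac{d\mathsf Q}{d\mathsf P}(g)=I+\frac{D'-|g-h|_\omega^2}2+\langle g-h,h\rangle. \tag{A.3}$$
Define two sets:
$$E_0=\big\{g:\ \big||g-h|_\omega^2-D'\big|\le D^{2/3},\ \ |\langle g-h,h\rangle|\le D^{2/3}\big\},$$
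$$E_1=\big\{g:\ |g-h|_\omega^2\le(1+\delta)D',\ \ \langle g-h,h\rangle\ge-\delta D'\big\}.$$
Under $\mathsf Q$, the two statistics have means $D'$ and $0$, and variances at most $2D'$. So $\mathsf Q(E_0)\to1$, and (A.3) gives $\mathsf P(E_0)\ge e^{-I-o(D)}$.

*The rule.* Put $k=\lceil\log n\rceil$ and $N=\lfloor n/(mk^2)\rfloor$, so that $m\log N\sim2rD$. Let
$$m_2=\lceil\delta m\rceil,\qquad m_1=m-m_2,\qquad\beta=(\log n)^{-1/4},\qquad\bar\beta=\sqrt{1-\beta^2}.$$
Take two disjoint codebooks $(g_\sigma)$ and $(g'_{\sigma'})$, with $m_1$ and $m_2$ sections of size $N$. Their *composite codewords* $\bar\beta g_\sigma+\beta g'_{\sigma'}$ have law $\mathsf P$, and each uses $m$ curves.

Form $k$ independent such pairs. Output $\widehat\theta=tsg$, where $g$ is the first composite codeword that lies in $E_1$. If there is none, output zero.

*Step 1: the first codebook comes close to $E_0$.* Since $(1+\delta)(1-3\delta)<1-\delta$, Lemma 3 with $\eta=\delta$ shows that $(g_\sigma)$ meets $E_0$ with probability at least $e^{-m}$ for large $n$.

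By Gaussian isoperimetry (Borell, 1975), enlarging an event of probability at least $e^{-m}$ by the $\ell_2$ ball of radius $2\sqrt m$ gives probability at least $\Phi(2\sqrt m-\sqrt{2m})\to1$. Here $\Phi$ is the normal distribution function. By Cauchy–Schwarz, a perturbation of the array $(x_{j,a})$ moves each codeword by at most the $\ell_2$ norm of the perturbation. Hence, with probability tending to one, there are $\sigma$ and $e$ such that
$$x:=g_\sigma+e\in E_0,\qquad|e|\le2\sqrt m .$$

*Step 2: the second codebook repairs the perturbation.* A repair is needed because $|e|_\omega$ can be very large. Condition on the first codebook, and set
$$z=\frac{\bar\beta e+(1-\bar\beta)h}\beta .$$
Then $|z|\le2\sqrt m/\beta+\beta\sqrt{D'}=o(\sqrt D)$. Also $L(\beta^2\omega)\lesssim\beta^{1/(2r)}D=o(D)$. By Lemma 4, the set of $g'$ satisfying
$$\beta^2|g'-z|_\omega^2\le2L(\beta^2\omega),\qquad|\langle g'-z,h\rangle|\le2|h|$$
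has $\mathsf P$-measure at least $e^{-o(D)}$. By Lemma 3 with $\eta=1$, the second codebook misses this set with probability at most $n^{o(1)}m^2/n\to0$.

For such a $g'$, the composite codeword $g=\bar\beta g_\sigma+\beta g'$ satisfies
$$g-h=\bar\beta(x-h)+\beta(g'-z).$$
Thus $|g-h|_\omega\le(1+o(1))\sqrt{D'}$ and $|\langle g-h,h\rangle|=o(D)$, so $g\in E_1$. Each pair of codebooks therefore fails with probability $o(1)$. All $k$ pairs fail with probability at most $1/n$.

*Step 3: every codeword in $E_1$ is good for $\theta$.* Put $\vartheta=\sqrt{40r\delta}$. Call $g$ *bad* if
$$\langle u,ts(g-h)\rangle>\vartheta|u|V .$$
Under $\mathsf Q$, the left side is centered normal with variance at most $t^2\kappa'|u|^2=|u|^2V^2/D'$. Together with (A.3), this gives
$$\mathsf P(E_1\cap\{\text{bad}\})\le\exp\Big(-I+\tfrac32\delta D'-\tfrac12\vartheta^2D'\Big).$$
There are $kN^m=e^{2rD+o(D)}$ composite codewords, and eventually $0.6D\le D'\le D$. The probability that one of them is bad and lies in $E_1$ is at most
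$$\exp\big\{(6r+\tfrac32-12r)\delta D+o(D)\big\}\le1/n,$$
because $r>1/2$ and $D/\log n\to\infty$.

Outside the two failure events, $\widehat\theta-\theta=u+ts(g-h)$ satisfies
$$|\widehat\theta-\theta|^2\le|u|^2+2\vartheta|u|V+(1+\delta)V^2\le(1+\vartheta+\delta)(|u|^2+V^2).$$
Apply (A.2) and take $\delta$ small. None of the probability estimates depends on $a$ or $\theta$. ∎

**Lemma 2.** *Fix $0<u_1<u_2$. Uniformly over deterministic $a$ supported on $\{\ell:u_1D\le\ell\le u_2D\}$,*
$$\mathbb E\,\mathrm{dist}^2(a,\mathcal M_m)\ge\sum_\ell(1-\phi_\ell)a_\ell^2-o(1)|a|^2. \tag{A.4}$$

*Proof.* By homogeneity, assume $|a|=1$. Fix $\delta\in(0,1)$ and put $\kappa'=(1-\delta)\kappa$. By (A.1), there are constants $c,\eta>0$ such that the band $\mathcal I=\{\ell:\eta D\le\ell\le D/\eta\}$ contains the support of $a$ and, for large $n$,
$$I:=\frac12\sum_{\ell\in\mathcal I}\log(1+s_\ell^2/\kappa')\ge(2r+c)D .$$
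Restrict all sequences to $\mathcal I$. This can only decrease distances. Put
$$\epsilon^2=\sum_\ell\frac{\kappa'a_\ell^2}{s_\ell^2+\kappa'}\ge(1-\delta)\sum_\ell(1-\phi_\ell)a_\ell^2 .$$

A fixed combination of curves whose coefficient vector has norm $t>0$ is distributed as $tsg$ with $g\sim\mathsf P$. A Gaussian integral gives
$$\mathbb P(|tsg-a|\le\epsilon)\le\mathbb E\exp\Big(\frac{\epsilon^2-|tsg-a|^2}{2t^2\kappa'}\Big)=e^{-I}. \tag{A.5}$$
For $t=0$ the event is empty, since $\epsilon<1$.

On $\mathcal I$ we have $s_\ell\asymp\sqrt\kappa$. Moreover $|\mathcal I|\asymp D$, $m=o(D)$ and $\binom nm\le e^{2rD+m}$. Apply (B.1) and a union bound over the sets $J$ of size $m$. For a large constant $A$, with probability tending to one, every matrix $(s_\ell x_{i\ell})_{\ell\in\mathcal I,\,i\in J}$ has all its singular values in $[\sqrt{\kappa D}/A,\ A\sqrt{\kappa D}]$.

On this event, the coefficient vector of the projection of $a$ on any of the spans has norm at most $A/\sqrt{\kappa D}$. This ball has a deterministic $\delta/(A\sqrt{\kappa D})$-net of size at most $(1+2A^2/\delta)^m=e^{o(D)}$. Apply (A.5) to every $J$ and every net point. With probability tending to one, $\mathrm{dist}(a,\mathcal M_m)\ge\epsilon-\delta$. Since $\delta$ is arbitrary, (A.4) follows. ∎

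**Upper bound in Theorem 3.** Fix $\nu>\nu_0$ and put $\nu_n=\nu D^{-2r}$. Since $s_\ell(1-\phi_\ell)\le\sqrt\kappa/2=\nu_0D^{-2r}$, there are $w_\ell\in[0,1)$ with
$$\phi_\ell(2w_\ell-w_\ell^2)=(1-\nu_n/s_\ell)_+ .$$
They vanish for $\ell>MD$, where $M$ is a constant.

Let $y$ and $y^\circ$ be as in Lemma 6. Then
$$\mathbb E\,\mathcal E(wy^\circ,\theta)=\sum_\ell\min\Big(1,\frac{\nu_n}{s_\ell}\Big)\theta_\ell^2+\frac1n\sum_\ell\phi_\ell w_\ell^2\le D^{-2r}\Big\{\nu+\tau^{2r+1}\!\int\phi w_\nu^2+o(1)\Big\}. \tag{A.6}$$
Also $\mathbb E|wy^\circ-\theta|^2\lesssim D^{-2r}$, because $(1-w_\ell)^2\le\nu_n/s_\ell$.

In case 1, orthonormalize the rows of $\mathbb S$. This shows that $\mathcal F_{\mathbb S}$ is distributed as the span of $m$ independent curves. Let $P$ be the orthogonal projection on it, and use the estimator $P(wy)$. Since $P$ is independent of $y^\circ$, Lemma 7 gives
$$\mathbb E|P(wy^\circ)-\theta|^2=\sum_\ell\big\{\pi_\ell\,\mathbb E(w_\ell y_\ell^\circ-\theta_\ell)^2+(1-\pi_\ell)\theta_\ell^2\big\}=\mathbb E\,\mathcal E(wy^\circ,\theta)+o(D^{-2r}).$$

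In case 2, set aside the pool of Lemma 1 and compute $y$ from the other $n(1-o(1))$ observations. Apply Lemma 1 conditionally, with $a=wy$. After truncation, the risk is at most
$$(1+\delta_0)\,\mathbb E\,\mathcal E(wy,\theta)+O(1/n).$$

In both cases, Lemma 6 and Minkowski's inequality allow us to interchange $y$ and $y^\circ$ at a cost of $o(D^{-2r})$. Since $\nu$ and $\delta_0$ are arbitrary, (A.6) gives $\limsup D^{2r}R(\mathcal F)\le\Psi(\tau)$.

**Lower bound in Theorem 3.** Let $v$ be continuous and positive on an interval $[u_1,u_2]\subset(0,\infty)$, zero elsewhere, and satisfy $\int v/s<1$. Take $\boldsymbol\gamma^*=0$ and draw independently
$$\theta_\ell\sim N(0,v_\ell),\qquad v_\ell=D^{-2r-1}v(\ell/D).$$
This prior leaves $\mathcal B_K$ with probability at most $e^{-cD}$. By truncation, $R(\mathcal F)$ is at least the Bayes risk among $\mathcal F$-valued estimators, minus $o(D^{-2r})$.

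Let $\mathbb X$ be the matrix of scores on the support of the prior, and put
$$\widehat\Sigma=\frac{\mathbb X^T\mathbb X}n,\qquad\zeta=(\mathbb X^T\mathbb X)^{-1/2}\mathbb X^T\boldsymbol\varepsilon .$$
The vector $\zeta$ is standard normal and independent of $\theta$, the covariates and $\mathbb S$. The posterior has covariance and mean
$$\Omega=\{n\widehat\Sigma+\mathrm{diag}(1/v_\ell)\}^{-1},\qquad\bar\theta=n\Omega\big(\widehat\Sigma\theta+\widehat\Sigma^{1/2}\zeta/\sqrt n\big).$$
The Bayes risk is therefore at least $\mathbb E\,\mathrm{tr}\,\Omega+\mathbb E\,\mathrm{dist}^2(\bar\theta,\mathcal F)$.

Now let $w_\ell=nv_\ell/(1+nv_\ell)$. Jensen's inequality gives $\mathbb E\,\mathrm{tr}\,\Omega\ge\sum_\ell v_\ell(1-w_\ell)$.

Put $a=w(\theta+\zeta/\sqrt n)$. This vector is independent of the covariates and $\mathbb S$, and $\mathbb Ea_\ell^2=w_\ell v_\ell$. Since $D=o(n)$, there is an event $\mathcal G$, determined by the covariates, with $\mathbb P(\mathcal G)\to1$ and $\|\widehat\Sigma-I\|_{\rm op}=o(1)$ on $\mathcal G$. On $\mathcal G$ we also have $\|n\Omega-\mathrm{diag}(w)\|_{\rm op}=o(1)$. Consequently
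$$\mathbb E\,\mathbf 1_{\mathcal G}|\bar\theta-a|^2=o(D^{-2r}),\qquad\mathbb E\,\mathbf 1_{\mathcal G^c}|a|^2=o(D^{-2r}).$$
It follows that $\mathbb E\,\mathrm{dist}^2(\bar\theta,\mathcal F)\ge\mathbb E\,\mathrm{dist}^2(a,\mathcal F)-o(D^{-2r})$.

Inequality (A.4) holds for $\mathcal M_m$ by Lemma 2, and for $\mathcal F_{\mathbb S}$ by Lemma 7. Applying it conditionally on $a$ and passing to the limit gives
$$\liminf D^{2r}R(\mathcal F)\ge\int_{u_1}^{u_2}v\Big(1-\phi\,\frac v{v+\tau^{2r+1}}\Big)du. \tag{A.7}$$

It remains to choose $v$. If $\tau=0$, concentrate $v$ near $1/b_r$ and let $\int v/s\uparrow1$. The right side tends to $\nu_0=\Psi(0)$.

If $\tau>0$, put $v_\nu=\tau^{2r+1}w_\nu/(1-w_\nu)$. On $\{s>\nu\}$, equation (3.3) reads
$$(1-w_\nu)^2=\frac{\nu-s(1-\phi)}{s\phi}.$$
So $\int v_\nu/s$ is finite and continuous for $\nu>\nu_0$, and it tends to zero as $\nu\to\infty$. It diverges as $\nu\downarrow\nu_0$, because $\nu_0-s(1-\phi)=O((u-1/b_r)^2)$ and $s(1/b_r)=2\nu_0$. Choose $\nu$ with $\int v_\nu/s=1$.

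By (3.3),
$$v_\nu(1-\phi w_\nu)=\nu\,v_\nu/s+\tau^{2r+1}\phi w_\nu^2 .$$
Restrict $v_\nu$ to compact intervals increasing to $\{s>\nu\}$. The right side of (A.7) then tends to $\nu+\tau^{2r+1}\int\phi w_\nu^2\ge\Psi(\tau)$. Together with the upper bound, this proves the theorem. It also shows that this $\nu$ attains the infimum defining $\Psi(\tau)$. ∎

### A.4 Proof of Theorem 4

Put $T_\alpha=T+\alpha$, $\|f\|_\alpha^2=\langle f,T_\alpha f\rangle_K$ and $\rho^2=\mu^2+p_0\lambda^2$. Apply Lemma 5 to the first half of the sample. With probability tending to one,
$$\|\widetilde f-f^*\|_\alpha+\sqrt\alpha\,\|\widetilde f\|_K\lesssim\rho .$$
By Lemma 5 for the full sample, it now suffices to show that the kept curves approximate $\widetilde f$ with squared $\|\cdot\|_\alpha$-error $O_P(\alpha\|\widetilde f\|_K^2)$. We may assume $\widetilde f\ne0$.

The unit ball of $\|\cdot\|_\alpha$ has Gaussian width $O(\sqrt{d_n})$. By (B.2), with probability tending to one,
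$$\|T_\alpha^{-1/2}(\widehat T-T)T_\alpha^{-1/2}\|_{\rm op}\lesssim\sqrt{d_n/n}. \tag{A.8}$$
Condition on a first half for which this holds. Then
$$\|q\|_\alpha^2\le2\langle q,(\widehat T+\alpha)q\rangle_K\le2\|\widetilde f\|_K^2/\alpha .$$

For the curves in the groups, write
$$B_i=\eta_i\frac{Tq}{\|q\|_C}+B_i^\perp,\qquad\eta_i=\frac{\langle B_i,q\rangle_K}{\|q\|_C}.$$
Here $\eta_i$ is standard normal, and $B_i^\perp$ is independent of it with covariance at most $T$. With probability tending to one, all $m'$ group maxima of $\eta_i$ exceed $\sqrt{\log N}$. Condition on such values of the $\eta_i$.

A multiple of the sum of the winning curves then equals $Tq+e_1$, where $e_1$ is centered Gaussian with covariance at most $\|q\|_C^2\,T/(m'\log N)$. With $e_2=(T-\widehat T)q$, we have
$$Tq+e_1-\widetilde f=-\alpha q+e_1+e_2,\qquad\|\alpha q\|_\alpha^2\le2\alpha\|\widetilde f\|_K^2 .$$

The $m'$ curves of Step 2 remove most of $e_1+e_2$. Apply Lemma 7(i) with $\varsigma_\ell^2=s_\ell(s_\ell+\alpha)$, and note that $\alpha\lesssim s_m$. For a fixed $e$, the expected squared $\|\cdot\|_\alpha$-distance from $e$ to the span of those curves is at most a constant times
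$$\sum_\ell\min\Big(s_\ell+\alpha,\frac{s_m^2}{s_\ell}\Big)\langle e,\varphi_\ell\rangle_K^2\ \lesssim\ s_m^2\,\|T_\alpha^{-1/2}e\|_K^2 .$$

For $e_1$, use the left expression together with $\sum_\ell\min\{s_\ell(s_\ell+\alpha),s_m^2\}\lesssim ms_m^2$. For $e_2$, use the right expression and (A.8). The two contributions add up to at most a constant times
$$s_m^2\|q\|_\alpha^2\Big(\frac1{\log n}+\frac{d_n}n\Big)\lesssim\frac{s_m^2\|\widetilde f\|_K^2}{\alpha\log n}\lesssim\alpha\|\widetilde f\|_K^2 .$$
Markov's inequality finishes the proof. ∎

## Appendix B. Auxiliary Lemmas

We use two standard Gaussian bounds. First, let $G$ be a $d\times m$ standard Gaussian matrix with $d\ge2m\ge4$. For $0<x\le1/(2e)$ and $t>0$,
$$\mathbb P\{\sigma_{\min}(G)\le x\sqrt d\}\le(2ex)^{d/2},\qquad\mathbb P\{\sigma_{\max}(G)\ge2\sqrt d+t\}\le e^{-t^2/2}. \tag{B.1}$$
See Halko, Martinsson and Tropp (2011, Section 10 and Appendix A).

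Second, let $\mathcal U$ be a set of linear forms of a centered Gaussian element $U$, each of variance at most one. Let $W=\mathbb E\sup_{\Delta\in\mathcal U}|\Delta(U)|$ be its Gaussian width. With probability at least $1-2e^{-t^2}$,
$$\sup_{\Delta\in\mathcal U}\big|\|\Delta\|_n-\|\Delta\|\big|\lesssim\frac{W+t}{\sqrt n}. \tag{B.2}$$
This is the matrix deviation inequality of Liaw et al. (2017). It is dimension-free, and it extends to our setting by finite-dimensional approximation.

**Lemma 3.** *Let $\mathsf P(E)\ge e^{-I}$ and $0<\eta\le1$. A Gaussian codebook with $m$ sections of size $N$ meets $E$ with probability at least*
$$\exp\Big\{-\frac m\eta\Big(\frac{e^{(1+\eta)I/m}}N\Big)^\eta\Big\}.$$
*In particular, it misses $E$ with probability at most $me^{2I/m}/N$.*

*Proof.* Put $F=\mathbf 1_E/\mathsf P(E)$ and $H=N^{-m}\sum_\sigma F(g_\sigma)$, so that $\mathbb EH=1$. Let $g_{\mathbf 1}$ be the codeword with all indices equal to one. For $Q\subset\{1,\dots,m\}$, put
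$$F_Q=\mathbb E[F(g_{\mathbf 1})\mid x_{j,1},\ j\in Q].$$
Grouping the indices $\sigma$ according to $Q=\{j:\sigma_j=1\}$ gives
$$\mathbb E[H\mid x_{1,1},\dots,x_{m,1}]\le\sum_QN^{-|Q|}F_Q .$$
By symmetry, Jensen's inequality and the subadditivity of $x\mapsto x^\eta$,
$$\mathbb EH^{1+\eta}=\mathbb E[F(g_{\mathbf 1})H^\eta]\le\sum_QN^{-\eta|Q|}\,\mathbb EF_Q^{1+\eta}.$$

Put $q=|Q|/m$. Then $F_Q$ is the Ornstein–Uhlenbeck average of $F$ with correlation $\sqrt q$. Gaussian hypercontractivity (Nelson, 1973) gives
$$\|F_Q\|_{1+\eta}\le\|F\|_{1+q\eta}\le e^{q\eta I}.$$
Summing over $Q$ yields
$$\mathbb EH^{1+\eta}\le\big\{1+(e^{(1+\eta)I/m}/N)^\eta\big\}^m .$$
Finally, Hölder's inequality gives $\mathbb P(H>0)\ge(\mathbb EH^{1+\eta})^{-1/\eta}$. ∎

**Lemma 4.** *For summable $\omega\ge0$ and $z,h\in\ell_2$,*
$$\mathsf P\big\{g:\ |g-z|_\omega^2\le2L(\omega),\ \ |\langle g-z,h\rangle|\le2|h|\big\}\ge\tfrac14\,e^{-(L(\omega)+|z|^2)/2}.$$

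*Proof.* First let $z=0$. Let $\mathsf Q_0$ be the product of the laws $N(0,(1+\omega_\ell)^{-1})$. Under $\mathsf Q_0$, Markov's inequality shows that the two constraints fail with probabilities at most $1/2$ and $1/4$. Also $d\mathsf P/d\mathsf Q_0\ge e^{-L(\omega)/2}$. This proves the case $z=0$.

For a symmetric set $E$, the Cameron–Martin formula gives
$$\mathsf P(z+E)=e^{-|z|^2/2}\int_E\cosh\langle z,g\rangle\,d\mathsf P\ge e^{-|z|^2/2}\,\mathsf P(E),$$
which proves the general case. ∎

**Lemma 5.** *Assume Conditions A–D and (3.2), with $d_n^{-2r}\le\alpha\to0$. Put $\rho^2=\mu^2+p_0\lambda^2$ and*
$$\mathcal N(f,\mathbf b)=\|(f,\mathbf b)\|+\mu\|f\|_K+\lambda\|\mathbf b\|_1/\rho .$$
*For each $A_1$ there is a constant $M$ such that the following holds for large $n$, on an event of probability at least $1-1/n$. Whenever $\mathcal F$ contains some $f$ with $\mathcal N(f-f^*,0)\le A_1\rho$, every solution of (2.1) satisfies $\mathcal N(\widehat f-f^*,\widehat{\boldsymbol\gamma}-\boldsymbol\gamma^*)\le M\rho$.*

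*Proof.* By (3.1), the unit ball of $\mathcal N$ has Gaussian width
$$W\lesssim\Big(\sum_\ell\frac{s_\ell}{s_\ell+\mu^2}\Big)^{1/2}+\frac\rho\lambda\sqrt{\log(2p)}\lesssim\sqrt{d_n}+\frac{\sqrt n\,\rho}{A_0}\lesssim\frac{\sqrt n\,\rho}{A_0},$$
with constants independent of $A_0\ge1$.

Write $U=(X,\mathbf Z)$. Given the errors, the process $\langle\varepsilon,\Delta\rangle_n=n^{-1}\sum_i\varepsilon_i\Delta(U_i)$ is distributed as $n^{-1}|\boldsymbol\varepsilon|\,\Delta(U)$. Apply (B.2) and Gaussian concentration, both with $t=\sqrt{d_n}$. For $A_0$ large, with probability at least $1-1/n$, all $\Delta$ satisfy
$$\big|\|\Delta\|_n-\|\Delta\|\big|\le\frac\rho4\,\mathcal N(\Delta),\qquad|\langle\varepsilon,\Delta\rangle_n|\le\frac\rho4\,\mathcal N(\Delta).$$

Let $\mathcal L(\Delta)$ be the objective at $(f^*,\boldsymbol\gamma^*)+\Delta$ minus its value at the truth. This function is convex on the whole space, and $\mathcal L(0)=0$. The assumed element of $\mathcal F$ shows that every solution has $\mathcal L\le A_2\rho^2$, where $A_2$ depends only on $A_1$.

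For $\Delta=(f,\mathbf b)$, we have the three bounds
$$\|\Delta\|_n^2\ge\tfrac12\|\Delta\|^2-\rho^2\mathcal N(\Delta)^2,\qquad\|f^*+f\|_K^2-\|f^*\|_K^2\ge\tfrac12\|f\|_K^2-2,$$
$$\lambda\big(\|\boldsymbol\gamma^*+\mathbf b\|_1-\|\boldsymbol\gamma^*\|_1\big)\ge\lambda\|\mathbf b\|_1-2\rho\|\Delta\|/\Lambda_{\min}.$$
Apply $x^2/2\ge k\rho x-k^2\rho^2/2$ to $x=\|\Delta\|$ with $k=1+2/\Lambda_{\min}$, and to $x=\mu\|f\|_K$ with $k=1$. For a constant $A_3$, this gives
$$\mathcal L(\Delta)\ge\tfrac12\rho\,\mathcal N(\Delta)-\rho^2\mathcal N(\Delta)^2-A_3\rho^2 .$$

Take $M=2(A_2+A_3+1)$. Since $\rho\to0$, we have $\mathcal L>A_2\rho^2$ on the sphere $\mathcal N=M\rho$ for large $n$. The convex set $\{\mathcal L\le A_2\rho^2\}$ contains zero, so it lies inside this sphere. ∎

**Lemma 6.** *Under the assumptions of Theorem 3, fix $M$ and put $d'=\lceil MD\rceil$. There are an estimator $y\in\mathbb R^{d'}$ and a standard normal vector $\zeta$, independent of the covariates and of any oblivious sketch, such that $y^\circ=\theta_{\le d'}+\zeta/\sqrt n$ satisfies*
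$$\mathbb E|y-y^\circ|^2=o(D^{-2r})$$
*uniformly over $(f^*,\boldsymbol\gamma^*)$.*

*Proof.* Let $d=\lceil\sqrt n\rceil$, which exceeds $d'$ for large $n$. Let $\mathbb X$ contain the first $d$ scores, and let $\mathbb Z$ be the scalar design matrix. The response vector equals
$$\mathbb X\theta_{\le d}+\mathbb Z\boldsymbol\gamma^*+\mathbf e+\boldsymbol\varepsilon,\qquad\mathbb E|\mathbf e|^2\le ns_d .$$
Let $(\widehat\theta,\widehat{\boldsymbol\gamma})$ be the least squares fit on $(\mathbb X,\mathbb Z)$ subject to $\|\boldsymbol\gamma\|_0\le p_0$. Put $\mathbf b=\boldsymbol\gamma^*-\widehat{\boldsymbol\gamma}$, and let $Q$ project on the orthogonal complement of the columns of $\mathbb X$. The least squares inequality gives
$$|Q\mathbb Z\mathbf b|\le2|\mathbf e|+2\max_{|S|\le2p_0}|P_S\boldsymbol\varepsilon|,$$
where $P_S$ projects on the columns of $Q\mathbb Z_S$. The maximum has second moment $O(p_0\log(2p))$.

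Given $\mathbb X$, and in an orthonormal basis of the range of $Q$, the matrix $Q\mathbb Z$ has $n-d$ independent centered Gaussian rows. Their covariance dominates $\mathrm{Cov}(\widetilde{\mathbf Z})$, which dominates a constant multiple of $\mathrm{Cov}(\mathbf Z)$ by Condition A. Apply (B.2) on each support of size at most $2p_0$ and take a union bound. Outside an event of probability $O(e^{-c\sqrt n})$,
$$|\mathbb Z\mathbf b|\lesssim|Q\mathbb Z\mathbf b|,\qquad\|\mathbb X^T\mathbb X/n-I\|_{\rm op}\lesssim n^{-1/4}.$$

With $\zeta=(\mathbb X^T\mathbb X)^{-1/2}\mathbb X^T\boldsymbol\varepsilon$, we have
$$\widehat\theta-\theta_{\le d}=(\mathbb X^T\mathbb X)^{-1/2}\zeta+(\mathbb X^T\mathbb X)^{-1}\mathbb X^T(\mathbb Z\mathbf b+\mathbf e).$$
On the good event, the last term has mean square $O(s_d+p_0\log(2p)/n)$. This is $o(D^{-2r})$, because $r>1/2$. In the first $d'$ coordinates, replacing $(\mathbb X^T\mathbb X)^{-1/2}$ by $n^{-1/2}I$ costs $o(d'/n)=o(D^{-2r})$.

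Let $y$ be the projection of $\widehat\theta_{\le d'}$ on the ball of radius $\sqrt{s_1}+1$, and keep the first $d'$ coordinates of $\zeta$. This ball contains $y^\circ$ except with exponentially small probability. The exceptional events therefore contribute $o(1/n)$. ∎

**Lemma 7.** *Let $\varsigma_\ell>0$ be square summable. Let $P$ be the orthogonal projection on the span of $\varsigma x_1,\dots,\varsigma x_m$, where the $x_i$ are independent with law $\mathsf P$. Then $\mathbb EP=\mathrm{diag}(\pi_\ell)$, and the following hold.*

*(i) For $m\ge8$, $\ 1-\pi_\ell\le\dfrac4{m\varsigma_\ell^2}\displaystyle\sum_{k>m/2}\varsigma_k^2$.*

*(ii) In case 1 of Theorem 3, with $\varsigma=s$, we have $\sup_\ell|\pi_\ell-\phi_\ell|=o(1)$ and $\sup_\ell s_\ell|\pi_\ell-\phi_\ell|=o(m^{-2r})$.*

*Proof.* Sign symmetry of the coordinates makes $\mathbb EP$ diagonal. Put
$$z_\ell=(x_{i\ell})_{i\le m},\qquad G=\sum_k\varsigma_k^2z_kz_k^T,\qquad G_\ell=G-\varsigma_\ell^2z_\ell z_\ell^T,\qquad q_\ell=z_\ell^TG_\ell^{-1}z_\ell .$$
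The Sherman–Morrison formula gives $1-P_{\ell\ell}=(1+\varsigma_\ell^2q_\ell)^{-1}$.

(i) Let $u$ be the projection of $z_\ell$ on the orthogonal complement of $\{z_k:k\le m/2,\ k\ne\ell\}$. By Cauchy–Schwarz, $q_\ell^{-1}\le u^TG_\ell u/|u|^4$. Hence
$$\mathbb Eq_\ell^{-1}\le\mathbb E|u|^{-2}\sum_{k>m/2}\varsigma_k^2 .$$
The variable $|u|^2$ is chi-squared with at least $m/2$ degrees of freedom, so $\mathbb E|u|^{-2}\le4/m$.

(ii) Here $\kappa\asymp m^{-4r}$. The matrix $G_\ell$ dominates $s_{2m+1}^2$ times a Wishart matrix with $2m$ degrees of freedom. By (B.1), $m\kappa\|G_\ell^{-1}\|_{\rm op}$ has bounded eighth moment for large $m$, uniformly in $\ell$. Moreover,
$$0\le\mathrm{tr}\,G_\ell^{-1}-\mathrm{tr}\,G^{-1}\le\|G_\ell^{-1}\|_{\rm op}\min(1,s_\ell^2q_\ell).$$
The $L^2$ norm of this difference is at most a constant times $(m\kappa)^{-1}\min(1,s_\ell^2/\kappa)$. The Efron–Stein inequality then gives $\mathrm{Var}(\kappa\,\mathrm{tr}\,G^{-1})\lesssim1/m$.

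Given $G_\ell$, the variable $q_\ell$ has mean $\mathrm{tr}\,G_\ell^{-1}$ and variance $2\,\mathrm{tr}\,G_\ell^{-2}$. With $t=\kappa\,\mathbb E\,\mathrm{tr}\,G^{-1}$, it follows that
$$\sup_\ell\mathbb E(\kappa q_\ell-t)^2\lesssim1/m .$$

Let $\psi_\ell(z)=zs_\ell^2/(zs_\ell^2+\kappa)$. Then $\pi_\ell=\mathbb E\psi_\ell(\kappa q_\ell)$ and $\sum_\ell\pi_\ell=m$. Jensen's inequality and (A.1) give $\liminf t\ge1$. Since
$$|\psi_\ell(z)-\psi_\ell(t)|\le\psi_\ell(t)\,|z-t|/t,$$
we obtain $\pi_\ell=(1+o(1))\psi_\ell(t)$ uniformly in $\ell$. Summing over $\ell$ and using (A.1) again gives $t\to1$. This proves the first claim.

By (i), both $1-\pi_\ell$ and $1-\phi_\ell$ are $O(\kappa/s_\ell^2)$. Therefore
$$s_\ell|\pi_\ell-\phi_\ell|\le\min\{o(1)s_\ell,\ O(\kappa/s_\ell)\}=o(\sqrt\kappa)$$
uniformly in $\ell$, which is the second claim. ∎
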